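\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\renewcommand\labelenumi{(\roman{enumi})}

\newcommand{\fmutb}{\texttt{fmut}_\beta}
\newcommand{\jump}{\textsc{Jump}}
\newcommand{\oea}{$(1+1)$~EA\xspace}
\newcommand{\foea}{$(1+1)$~FEA$_\beta$\xspace}
\DeclareMathOperator{\opt}{opt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\sloppy

\title{Fast Genetic Algorithms via Bernoulli's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drawing the mutation rate from a power law lets an evolutionary algorithm cross fitness valleys of unknown width. Doerr, Le, Makhmara, and Nguyen (2017) made this precise for the $(1+1)$ evolutionary algorithm on $\jump_{m,n}$. With exponent $\beta$ and normalization constant $C$, it is only $O(C m^{\beta-0.5})$ times slower than with the best static rate.

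We give a short, self-contained proof of this theorem. Two applications of Bernoulli's inequality show that lowering the rate from $m/n$ to $(m-d)/n$ retains at least a $1-d^2/m$ fraction of the probability to cross the valley. The area under this parabola, $\frac23\sqrt m$, accounts for the $0.5$ in the exponent. The Beta function, the Gamma function, and Stirling's formula are no longer needed.

The proof covers all $2 \le m \le n/2$, removes the assumption $m>\beta-1$, and shows that the implicit constant can be taken to be~$6$.
\end{abstract}

\section{Introduction}

Standard-bit mutation inverts each of the $n$ bits of a parent independently with a probability $p$, the \emph{mutation rate}. On multimodal problems, the choice of $p$ matters a great deal. The usual illustration is the function $\jump_{m,n}$ of~\cite{DJW02}, whose local optima can be improved only by flipping $m$ particular bits at once. Here the best rate is close to $m/n$, so it depends on a quantity that the user rarely knows.

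The \emph{fast} \oea of Doerr, Le, Makhmara, and Nguyen~\cite{DLMN17} does not need this knowledge. In every iteration it draws an integer $a$ between $1$ and $n/2$ with probability $a^{-\beta}/C$, where $\beta>1$ and $C$ is the normalization constant, and mutates with rate $a/n$. Write $T_\beta(m,n)$ for its expected optimization time on $\jump_{m,n}$, and $T_{\opt}(m,n)$ for that of the best static rate. The main theorem of~\cite{DLMN17}, Theorem~6 there, states that
\[
T_\beta(m,n) = O\big(C m^{\beta-0.5}\, T_{\opt}(m,n)\big)
\]
whenever $2\le m\le n/2$ and $m>\beta-1$, uniformly in $\beta$, $m$, and $n$.

In this work, we prove by elementary means that for all $\beta>1$ and all $2\le m\le n/2$,
\[
T_\beta(m,n) \le 6\, C m^{\beta-0.5}\, T_{\opt}(m,n).
\]

The earlier analyses first estimate the probability of flipping \emph{some} $m$ bits and then divide by $\binom nm$ to obtain the probability of flipping the \emph{right} $m$ bits. This requires estimating several large quantities up to constant factors, although they cancel in the end. We instead compare each rate directly with the rate $m/n$. The probabilities of flipping the right $m$ bits with rates $(m-d)/n$ and $m/n$ have the ratio
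\[
\Big(1-\frac dm\Big)^m\Big(1+\frac d{n-m}\Big)^{n-m}
\ge \Big(1-\frac dm\Big)^m\Big(1+\frac dm\Big)^m
\ge 1-\frac{d^2}m .
\]
This line replaces the analytic part of the original proof. Summed over $d$, it shows that the rates up to $m/n$ are together worth at least $\frac23\sqrt m$ copies of the rate $m/n$. Each of them is drawn with probability at least $m^{-\beta}/C$. Two standard waiting time arguments, which we include, complete the proof.

\section{Related Work}

\subsection{Static Mutation Rates}

The runtime of the \oea with rate $1/n$ on jump functions was determined in~\cite{DJW02}. General rates were treated in~\cite[Theorem~1 and Corollary~2]{DLMN17}, where the lower bound on $T_{\opt}(m,n)$ is obtained by an induction over the fitness levels. A comparison with a geometric waiting time is quicker. It appears in~\cite{Doe19} for the rate $1/n$ and in~\cite[Theorem~6]{BBD22} for all rates up to $1/2$. Our Lemma~\ref{lem:static} is this known bound with this known argument.

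\subsection{Heavy-Tailed Mutation Operators}

The technical core of~\cite{DLMN17} is its Lemma~3(ii), by which the heavy-tailed operator flips exactly $m$ bits with probability $\Omega(m^{-\beta}/C)$. The proof extends the sum over all rates by symmetry and compares it with a Beta integral, whose convergence requires $m>\beta-1$. It then evaluates the integral through Gamma functions and estimates the resulting product via harmonic sums. To deduce the runtime bound, Stirling's formula is used to relate $\binom nm$ to $T_{\opt}(m,n)$. The extension to generalized jump functions in~\cite{BBD22} builds on the same flip probabilities.

The work closest to ours is by Doerr and Zheng~\cite[Lemma~14]{DZ21}. For $m\le\sqrt n$, they avoid the Beta integral by keeping only the rates $a/n$ with $m-\sqrt m\le a\le m$. We keep the same rates, and the credit for this idea is theirs. They go on to bound $\binom nm$ from below, using $m\le\sqrt n$ and Stirling's formula, and to estimate the smallest remaining summand in a longer calculation. The result is a probability of at least $\frac{\beta-1}{K\beta}m^{-\beta}$ for flipping $m$ bits, with $K=4\sqrt{2\pi}\,e^{8\sqrt2+13}$. What we add is the direct comparison with the rate $m/n$. It makes these estimates unnecessary and is valid up to $m=n/2$.

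Friedrich, G\"obel, Quinzan, and Wagner~\cite{FGQW18} draw the number of flipped bits itself from a power law. For this different operator, the flip probabilities are given by definition, so the difficulty above does not arise. As they do, we absorb the time spent on hill-climbing by comparing it with $\binom nm$.

\section{Preliminaries}

We write $[a..b]$ for the set of integers between the real numbers $a$ and $b$, inclusive. From now on, we fix a positive integer $n$, a jump size $m\in[2..n/2]$, and an exponent $\beta>1$. \emph{Bernoulli's inequality} states that $(1+t)^r\ge 1+rt$ for all real $t\ge-1$ and $r\ge1$.

\subsection{Jump Functions}

For a search point $x\in\{0,1\}^n$ with exactly $z$ zeros, the definition of~\cite{DJW02} reads
\[
\jump_{m,n}(x)=\begin{cases} z & \text{if } 1\le z\le m-1,\\ n+m-z & \text{otherwise.}\end{cases}
\]
The unique maximum is the all-ones string. The points with $1\le z\le m-1$ form the \emph{valley} and have fitness below $m$. The points with $z\ge m$ have fitness in $[m..n]$. The value $n$ is taken exactly on the \emph{local optima}, the points with $z=m$.

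\subsection{The \oea}

The \oea keeps one search point, initially uniform in $\{0,1\}^n$. In each iteration it mutates this point and moves to the offspring if the fitness does not decrease. We denote by $T_p(m,n)$ the expected number of iterations until it finds the maximum of $\jump_{m,n}$ using standard-bit mutation with rate $p$. As in~\cite{DLMN17}, we let
\[
T_{\opt}(m,n):=\inf\{T_p(m,n)\mid p\in[0,1/2]\}.
\]
Counting fitness evaluations instead of iterations adds one to all times. This preserves any inequality $T\le \kappa T'$ with $\kappa\ge1$, so our comparison with $T_{\opt}(m,n)$ holds under both conventions.

We use the \emph{fitness level method}~\cite{Weg01}. Suppose that for each non-optimal fitness value $i$, every parent of fitness $i$ has a strictly better offspring with probability at least $s_i>0$. Then the expected optimization time is at most $\sum_i 1/s_i$, because the value $i$ is left after an expected number of at most $1/s_i$ iterations and is never visited again.

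\section{Static Mutation Rates}

In this section, we study the probability
\[
g(a):=\Big(\frac an\Big)^m\Big(1-\frac an\Big)^{n-m},\qquad a\in[0,n],
\]
that mutation with rate $a/n$ flips $m$ prescribed bits and no others. It is largest at $a=m$, and it falls off slowly below this value. The pairing of $1-d/m$ with $1+d/m$ in the proof is a classical device, familiar from the estimate $(1-t/m)^m\ge e^{-t}(1-t^2/m)$ for $t \in [0,m]$, see~\cite[Section~12.2]{WW27}.

\begin{lemma}\label{lem:parabola}
The function $g$ satisfies
\begin{enumerate}
\item $g(a)\le g(m)$ for all $a\in[0,n]$,
\item $g(m-d)\ge (1-d^2/m)\,g(m)$ for all $d\in[0,m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a=m-d\in[0,n]$, we have
\[
\frac{g(m-d)}{g(m)}=\Big(1-\frac dm\Big)^m\Big(1+\frac d{n-m}\Big)^{n-m}.
\]
This is a product of $n$ non-negative numbers with average $1$, so (i) follows from the inequality of the arithmetic and geometric means. For (ii), we apply Bernoulli's inequality first with $r=(n-m)/m\ge1$ and then with $r=m$, and obtain
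\[
\frac{g(m-d)}{g(m)}\ge\Big(1-\frac dm\Big)^m\Big(1+\frac dm\Big)^m=\Big(1-\frac{d^2}{m^2}\Big)^m\ge1-\frac{d^2}m. \qedhere
\]
\end{proof}

The first part limits what any static rate can achieve.

\begin{lemma}\label{lem:static}
We have $T_{\opt}(m,n)\ge \dfrac1{2g(m)}$.
\end{lemma}

\begin{proof}
Let $p\in[0,1/2]$. By symmetry, with probability at least $1/2$ the initial point has at least $n/2\ge m$ zeros. Condition on this event. Then no point of the valley is ever accepted. Until the optimum is found, every parent therefore has some number $z\ge m$ of zeros. Since $p\le1-p$, it is mutated into the optimum with probability
\[
p^z(1-p)^{n-z}\le p^m(1-p)^{n-m}=g(pn)\le g(m).
\]
Hence the first $t$ iterations all fail with probability at least $(1-g(m))^t$. Summing over $t\ge0$ shows that the conditional expected time is at least $1/g(m)$.
\end{proof}

\section{Analysis of the Heavy-tailed Mutation Operator}

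We now use the second part of Lemma~\ref{lem:parabola} to bound the probability that heavy-tailed mutation crosses the valley, and then derive the runtime guarantee.

\subsection{The Heavy-tailed Mutation Operator $\fmutb$}

Let $C:=\sum_{a\in[1..n/2]}a^{-\beta}$; this is the constant $C_{n/2}^\beta$ of~\cite{DLMN17}. On each call, the operator $\fmutb$ independently draws $a\in[1..n/2]$ with probability $a^{-\beta}/C$ and performs standard-bit mutation with rate $a/n$. Thus it flips $m$ prescribed bits and no others with probability
\[
Q:=\frac1C\sum_{a\in[1..n/2]}a^{-\beta}g(a).
\]

\begin{lemma}\label{lem:jump}
We have $Q\ge\dfrac{2\,g(m)}{3\,C m^{\beta-0.5}}$.
\end{lemma}

\begin{proof}
Keep only the terms $a=m-d$ with integer $0\le d<\sqrt m$. These $a$ lie in $[1..m]$, so $a^{-\beta}\ge m^{-\beta}$. By Lemma~\ref{lem:parabola}(ii),
\[
\frac{C m^\beta Q}{g(m)}\ge\sum_{0\le d<\sqrt m}\Big(1-\frac{d^2}m\Big)\ge\int_0^{\sqrt m}\Big(1-\frac{t^2}m\Big)\,\mathrm{d}t=\frac23\sqrt m .
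\]
The second inequality holds because the summand for $d$ is positive and bounds the integrand from above on $[d,d+1]$.
\end{proof}

\subsection{Runtime Analysis for the \foea on Jump Functions}

The \foea is the \oea with $\fmutb$ as mutation operator. Recall that $T_\beta(m,n)$ denotes its expected optimization time on $\jump_{m,n}$.

\begin{theorem}\label{thm:main}
For all $n$, all $m\in[2..n/2]$, and all $\beta>1$,
\[
T_\beta(m,n)\le\frac{3\,C m^{\beta-0.5}}{g(m)}\le 6\,C m^{\beta-0.5}\,T_{\opt}(m,n).
\]
\end{theorem}

\begin{proof}
Consider a parent with $z$ zeros and fitness in $[1..n-1]$. If $z>m$, flipping any single zero improves it. Otherwise it lies in the valley, and flipping any one of its $n-z>m$ ones improves it. In both cases it has at least $m+1\ge3$ better Hamming neighbors. Since the rate $1/n$ is chosen with probability $1/C$, an improvement occurs with probability at least
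\[
\frac1C\cdot\frac3n\Big(1-\frac1n\Big)^{n-1}\ge\frac3{eCn}\ge\frac1{Cn}.
\]
A parent of fitness $n$ is a local optimum and is improved with probability $Q$. The fitness level method and Lemma~\ref{lem:jump} give
\[
T_\beta(m,n)\le Cn(n-1)+\frac32\cdot\frac{C m^{\beta-0.5}}{g(m)}.
\]
Now $\binom n2 g(m)\le\binom nm g(m)\le1$, because $2\le m\le n/2$ and the middle term is a binomial probability. So the first summand is at most $2C/g(m)$. As $2\le\frac32\sqrt2\le\frac32m^{\beta-0.5}$, it does not exceed the second summand. This proves the first inequality of the theorem. The second is Lemma~\ref{lem:static}.
\end{proof}

Since $1/g(m)=(\frac nm)^m(1+\frac m{n-m})^{n-m}\le(\frac{en}m)^m$, we also obtain the explicit guarantee
\[
T_\beta(m,n)\le3\,C m^{\beta-0.5}\Big(\frac{en}m\Big)^m .
\]

\subsection{The Number of Bits Flipped}

Theorem~\ref{thm:main} did not require the probability that $\fmutb$ flips exactly $m$ bits. Since other runtime analyses do, we note that Lemma~\ref{lem:jump} bounds it as well. For this purpose only, we quote the standard estimate
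\begin{equation}\label{eq:binom}
\binom nm\ge\frac1{\sqrt{8m(1-m/n)}}\cdot\frac{n^n}{m^m(n-m)^{n-m}},
\end{equation}
valid for all integers $0<m<n$, from~\cite[Chapter~10, Lemma~7]{MS77}.

\begin{corollary}
For all $m\in[2..n/2]$ and $\beta>1$, the operator $\fmutb$ flips exactly $m$ bits with probability at least $\frac1{5C}m^{-\beta}\ge\frac{\beta-1}{5\beta}m^{-\beta}$.
\end{corollary}

\begin{proof}
By~\eqref{eq:binom}, we have $\binom nm g(m)\ge1/\sqrt{8m}$. With Lemma~\ref{lem:jump}, the probability in question is $\binom nm Q\ge\frac{2}{3\sqrt8\,C}m^{-\beta}\ge\frac1{5C}m^{-\beta}$. Finally, $C\le1+\int_1^\infty t^{-\beta}\,\mathrm{d}t=\frac\beta{\beta-1}$.
\end{proof}

This recovers~\cite[Lemma~3(ii)]{DLMN17} without the assumption $m>\beta-1$. It also extends~\cite[Lemma~14]{DZ21} from $m\le\sqrt n$ to $m\le n/2$ and lowers the constant $K>10^{11}$ there to~$5$.

\section{Conclusions}

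We have reproved the runtime guarantee for the fast \oea on jump functions, with an explicit constant and for all $\beta>1$ and $m\in[2..n/2]$. The proof shows where the factor $m^{\beta-0.5}$ comes from. Drawing one particular rate near $m/n$ costs a factor of $m^\beta$, and a factor of order $\sqrt m$ is recovered because that many rates are nearly as good as $m/n$.

The argument used little about the power law beyond its monotonicity. If the rate $a/n$ is drawn with any probabilities $w_a$ satisfying $w_1\ge\dots\ge w_m>0$, the same steps bound the hill-climbing time by $2/(w_1g(m))$ and the time for the jump by $3/(2\sqrt m\,w_m\,g(m))$. The expected optimization time is then at most
\[
\Big(\frac4{w_1}+\frac3{\sqrt m\,w_m}\Big)\,T_{\opt}(m,n),
\]
so other monotone distributions of the mutation rate need no separate analysis on jump functions.

\end{document}
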